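# How Tiny Can the Integer Program Be? Near-Linear Size Cannot Beat 1−1/e for Cost-Aware Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** TipTop passes the $1-1/e$ barrier for Cost-aware Targeted Viral Marketing (CTVM) by giving a small integer program to an exact solver. We ask how small this program can be, allowing any polynomial-time preprocessing, any encoding, adaptive calls and a solver of unlimited power. With equal costs, a program of size near-linear in the number $n$ of users is known to give ratio $1-\epsilon$. We prove that with arbitrary costs such a program gives no improvement on $1-1/e$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, for every $\delta>0$ there is $\gamma>0$ such that ratio $1-1/e+\delta$ cannot be reached by sending $O(n^{1+\gamma})$ bits to the solver. Conversely, every exponent above one allows a constant improvement. We also show that TipTop's size $nk/\epsilon^2$ for almost exact solutions with up to $k$ seeds is optimal up to $n^{o(1)}$ factors when $k/\epsilon^2\le n$.

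## I. Introduction

Viral marketing pays a few users of a social network to start a cascade of recommendations. Influence Maximization (IM) asks for the $k$ users with the largest expected reach [2]. CTVM adds a price and a benefit for each user, and replaces the cardinality bound by a budget [3]. For both problems, polynomial-time algorithms come arbitrarily close to the ratio $1-1/e$, and exceeding it by a constant is NP-hard [4], [5].

Li, Smith, Dinh and Thai [1] get past this barrier with TipTop, which samples the network and solves the resulting integer linear program (ILP) exactly. The solver is the bottleneck, so their design aims to keep its input small. Their bound for ratio $1-\epsilon$ is $O(nk\log n/\epsilon^2)$ nonzeros. For equal costs, the sketch of Bateni, Esfandiari and Mirrokni [7] removes the factor $k$. One may therefore hope for a program of near-linear size for CTVM as well.

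We show that no such program exists, even if the goal is lowered to any fixed ratio above $1-1/e$. Our contributions are as follows. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

- **Near-linear programs do not help (Theorem 1, the main result).** Ratio $1-1/e+\delta$ requires $n^{1+\Omega_\delta(1)}$ bits of solver input. This holds with unit benefits and edge probabilities one, and hence for Budgeted Maximum Coverage.
- **TipTop's size is optimal (Theorem 2).** Ratio $1-\epsilon$ requires $nk/\epsilon^2$ bits, up to arbitrarily small powers of $n$, for all polynomial choices of $k$ and $1/\epsilon$ with $k/\epsilon^2\le n$.
- **Exponent one is the exact threshold (Theorem 3).** For every $\gamma\in(0,1]$, sending $\tilde O(nk^\gamma)$ bits gives ratio $1-1/e+\gamma^2/500$.

Thus IM and CTVM have the same polynomial-time approximation threshold, but they gain very different amounts from an exact solver.

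**Organization.** Section II reviews related work and Section III defines the model. Section IV develops two tools. Sections V, VI and VII prove the three theorems, and Section VIII concludes.

## II. Related Work

**Influence maximization.** Reverse influence sampling [6] reduces IM to maximum coverage, and benefit-weighted sampling extends the reduction to CTVM [3]. Seddighin [8] and Zhang [9] recently obtained ratio $1-1/e-\epsilon$ for IM in near-linear time for every $k$. Section VII uses Zhang's device of reserving part of the budget for random seeds.

**Sketches and samples.** The sketch of [7] has size $\tilde O(n/\epsilon^3)$ and preserves ratios up to $O(\epsilon)$ under a cardinality constraint. Lower bounds are known for streaming coverage [10], for sketches that answer all itemset queries [11], and for coverage from random samples [12]. Those bounds are information-theoretic and concern algorithms with restricted access to the data. Our algorithms see the whole instance and need only one good solution, so our bounds must be computational.

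**Kernelization.** We use the OR-composition method of Fortnow and Santhanam [13]. Dell and van Melkebeek [14] extended it to interaction with an oracle, and Drucker [15] to randomized compression. Lemma 1 combines the two settings, using Dell's simplification [16] of Drucker's argument. Lokshtanov et al. [17] introduced approximate kernels and used compositions with a gap to rule some of them out.

**Hardness of coverage.** Section V builds on Feige's multi-prover reduction and partition systems [5], and on multilayered PCPs [18]. Fixing a constraint system independently of the input is the idea behind universal factor graphs [19]. Hadamard encodings, used in Section VI, appear in sketching lower bounds such as [20]. The new ingredient in Theorem 1 is a hierarchy of prices in which each level stores formulas and checks those stored by all more expensive levels.

## III. Models and Problem Definitions

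A network has $n$ nodes and directed edges, each live independently with a given probability. Node $v$ has a benefit $b(v)\ge0$ and a positive integer cost $c(v)$. We write $\mathbb B(S)$ for the expected total benefit of the nodes reachable from $S$ along live edges.

**Definition 1 (CTVM).** Given a network and a budget $\kappa$, maximize $\mathbb B(S)$ subject to $c(S)\le\kappa$. Let OPT be the optimum and $k$ the largest size of a feasible set.

We assume $c(v)\le\kappa\le\mathrm{poly}(n)$ for all $v$. Let $\Gamma=\sum_v b(v)$, so that $\mathrm{OPT}\ge\Gamma/n$. A reverse reachable (RR) set consists of the nodes that reach a random target, drawn in proportion to its benefit. It meets $S$ with probability $\mathbb B(S)/\Gamma$. Hence polynomially many RR sets reduce CTVM to an explicit budgeted coverage instance, with error $o(\mathrm{OPT})$ for all $S$ simultaneously.

**Definition 2 (Solver-aided algorithm).** A solver-aided algorithm is a randomized polynomial-time algorithm that may send nonempty bit strings to a *solver*. Each reply is an arbitrary function of the strings sent so far. The *size* of the algorithm is the worst-case total length of these strings. It has *ratio* $\alpha$ if, with probability at least $2/3$, it outputs a feasible $S$ with $\mathbb B(S)\ge\alpha\,\mathrm{OPT}$.

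The solver sees only what is sent to it. The definition covers sampling, presolving, reformulation, row and column generation, and arbitrary polynomial-time postprocessing. TipTop's bound [1, Theorem 2 and Section VI-B] corresponds to size $\tilde O(nk/\epsilon^2)$.

Our hard networks have unit benefits and two levels: all edges go from *candidates* to *sinks*. Sinks cost $\kappa$, so a feasible set containing one has benefit 1. In such networks $\mathbb B(S)$ can be computed exactly in polynomial time.

## IV. Two Tools

A *formula* is an $s$-bit string encoding a 3-CNF formula. Invalid encodings count as unsatisfiable. A list of formulas is *good* if at least one of them is satisfiable.

### A. Many Formulas Need Many Bits

**Lemma 1.** Let $t=t(s)\to\infty$ be polynomially bounded. Suppose a solver-aided algorithm of size $o(t)$ decides, with error at most $1/100$, whether a list of $t$ formulas is good. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

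*Proof.* Let $h$ be the size. The *transcript* $\Pi$ consists of the queries and the final answer. It takes at most $2\cdot4^h$ values.

Fix a nonempty set $F$ of unsatisfiable formulas. Draw $x_i^0,x_i^1$ for $i\le t$ independently and uniformly from $F$. Run the algorithm on $(x_i^{z_i})_{i\le t}$, where $z\in\{0,1\}^t$ is uniform. For any fixed values of the formulas,
$$\sum_i I(z_i;\Pi)\le 2h+1 .$$
By Pinsker's inequality, the total variation distance between the laws of $\Pi$ given $z_i=0$ and given $z_i=1$ is at most $\sqrt{2I(z_i;\Pi)}$. For large $s$, its average over $i$ is at most $1/40$.

Fix $i$ and all formulas except $x_i^1$ so that this distance has expectation at most $1/40$ over $x_i^1$. Let $P_x$ be the law of $\Pi$ when the $i$th input is $x$ and the other inputs are $x_j^{z_j}$. Put $P=P_{x_i^0}$. Call $x\in F$ *close* if $P_x$ is within distance $1/20$ of $P$. By Markov's inequality, at least half of $F$ is close.

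If $x$ is close, then
$$\Pr_{\pi\sim P}[P_x(\pi)<P(\pi)/2]\le 1/10 .$$
If $x$ is satisfiable, then
$$\Pr_{\pi\sim P}[P_x(\pi)\ge P(\pi)/4]\le P(\text{yes})+4P_x(\text{no})\le 1/20 .$$
Hoeffding's inequality and a union bound over the $2^s$ formulas give a list of $O(s)$ transcripts with two properties:

- For each close $x$, at least $3/4$ of them satisfy $P_x(\pi)\ge P(\pi)/2$.
- For each satisfiable $x$, at most $1/4$ of them satisfy $P_x(\pi)\ge P(\pi)/4$.

Take as advice $i$, the fixed formulas, these transcripts, the solver's replies to them, and the numbers $P(\pi)$. With the replies known, $P_x(\pi)$ is the density of a polynomial-time decidable set of pairs $(z,\text{coins})$. The Goldwasser–Sipser protocol [21] lets Merlin prove a claimed lower bound on such a density. With exponentially small error, true claims are accepted and claims that are too large by a factor above two are rejected. Arthur accepts $x$ if Merlin proves $P_x(\pi)\ge P(\pi)/2$ for half of the listed transcripts. With high probability, he accepts each close formula and rejects each satisfiable one.

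Start with $F$ equal to all unsatisfiable formulas, remove the close ones, and repeat. After at most $s+1$ stages nothing remains. Accepting whenever some stage accepts puts unsatisfiability in $\mathrm{AM/poly}=\mathrm{NP/poly}$. ∎

We apply the lemma by mapping a list of formulas to a two-level network whose optimum is noticeably larger when the list is good. We then run the CTVM algorithm five times and evaluate its outputs exactly. This decides goodness with error at most $3^{-5}<1/100$.

### B. One Constraint System for All Lists

We use two published results.

- **Codes [23].** There are explicit binary codes with constant rate, relative distance at least a constant $\rho_0>0$, and linear-size encoding circuits.
- **PCPs of proximity [22].** For each $\rho_1>0$ there are constants $q\ge3$ and $\rho_2>0$ with the following property. A circuit of size $M$ can be converted in polynomial time into $M^{1+o(1)}$ constraints. Each reads $q$ Boolean variables, which are circuit inputs or auxiliary variables. Every accepted input extends to an assignment satisfying all constraints. An assignment whose input part has relative distance more than $\rho_1$ from all accepted inputs violates at least a $\rho_2$ fraction of them.

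**Lemma 2.** There are absolute constants $q,\rho>0$ for which the following holds. Given $D$ and $s$, one can construct in time $\mathrm{poly}(D,s)$ a list $\Psi(D)$ of $Q\le(D\,\mathrm{poly}(s))^{1+o(1)}$ constraints, each on $q$ Boolean variables. Among the variables are $K\le Q$ *data variables*, and the rest are *auxiliary*. Every list $X$ of $D$ formulas has a polynomial-time computable encoding $Y(X)\in\{0,1\}^K$ such that:

1. If $X$ is good, some assignment with data part $Y(X)$ satisfies all constraints.
2. If $X$ is not good, every assignment whose data part is within Hamming distance $\rho K$ of $Y(X)$ violates at least $\rho Q$ constraints.

*Proof.* Let $Y$ be the code above, repeated if necessary so that $K\ge2Ds$. Consider the circuit that reads $y$, a list $X'$ and a truth assignment $a\in\{0,1\}^s$. It accepts if $y=Y(X')$ and $a$ satisfies some formula of $X'$. Its size is $D\,\mathrm{poly}(s)$ and it has at most $2K$ inputs. Apply the PCP of proximity with $\rho_1=\rho_0/4$, and take the bits of $y$ as the data variables. Repeat the list of constraints if needed to get $Q\ge K$.

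Property 1 is immediate. For property 2, the $y$-part of any accepted input is a codeword other than $Y(X)$. A string within $\rho_0K/3$ of $Y(X)$ is therefore at distance more than $\rho_0K/2\ge2\rho_1K$ from it. Take $\rho=\min\{\rho_0/3,\rho_2\}$. ∎

Note that $\Psi(D)$ does not depend on $X$.

For a list $X$, define a two-prover game. The verifier picks a uniform constraint and a uniform variable in it. One prover sees the constraint and returns a local assignment satisfying it. The other sees the variable and returns a bit. They win if they agree on the variable and, when it is a data variable, their value matches $Y(X)$.

**Lemma 3.** There is an absolute constant $\zeta<1$ such that, if $X$ is not good, the $r$-fold parallel repetition of this game has value at most $\zeta^r$.

*Proof.* In a single round, the second prover's strategy is an assignment. Replacing its data part by $Y(X)$ cannot hurt the provers. It then violates a $\rho$ fraction of the constraints, so the value is at most $1-\rho/q$. Raz's theorem [24] states that repetition reduces the value exponentially, at a rate depending only on this gap and on the answer lengths. Both are constants here. ∎

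## V. Near-Linear Programs Cannot Beat 1−1/e

### A. Overview

We must hide polynomially more than $n$ formulas in a network with $n$ nodes. A candidate will therefore name a whole *block* of formulas, and its outgoing edges will spell the encoding of that block. Many cheaper seeds will check that the block is good.

Two price levels would give only a small gap, since the cheap seeds could cooperate among themselves on a fictitious good block. We therefore use $L$ levels, each receiving a $1/L$ share of the budget in the intended solution. Every level names blocks, and also checks the blocks of all more expensive levels. Cheaper levels contain more seeds, so they must use larger blocks to keep the number of candidates small.

If the input is good, all levels cooperate and reach every sink. Otherwise three levels can almost never cooperate (Lemma 6), and this limits coverage to about $1-1/e$ (Lemma 4). An expensive seed cannot depend on the choices of cheaper ones, so we first need a partition system arranged on a tree.

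### B. A Partition System on a Tree

Fix $L\ge3$ and a finite alphabet $\Sigma$. A *word* is a string over $\Sigma$ of length between 1 and $L$. Write $w\prec w'$ if $w$ is a proper prefix of $w'$. Give each word an independent bit $\xi_w$ with $\Pr[\xi_w=1]=1/(L-|w|+1)$, and put
$$Z_w=\{\xi_{w'}=0\text{ for all }w'\prec w\},\qquad E_w=Z_w\cap\{\xi_w=1\}.$$
A telescoping product gives $\Pr[E_w]=1/L$. All probabilities are multiples of $1/L!$, so we can realize this space as the uniform distribution on a finite set $U$. Define the increasing concave function
$$g(x)=1-(1-1/L)^x+x/L^2 .$$

**Lemma 4.**

1. If $w_1\prec\dots\prec w_L$, then $\bigcup_\ell E_{w_\ell}=U$.
2. If a set $\mathcal W$ of words contains no chain $w\prec w'\prec w''$, then $\Pr\big[\bigcup_{w\in\mathcal W}E_w\big]\le g(|\mathcal W|)$.

*Proof.* For part 1, note that $\xi_{w_L}=1$ always, and take the first $\ell$ with $\xi_{w_\ell}=1$.

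For part 2, let $\mathcal A$ be an antichain of words. Consider events $F_w=Z_w\cap F'_w$ for $w\in\mathcal A$, where $F'_w$ depends only on the bits of $w$ and its extensions. Condition on the bits of all proper prefixes of words in $\mathcal A$. The probability that no $F_w$ occurs is then $\prod_w(1-\mathbf 1_{Z_w}\Pr[F'_w])$. Each factor is a nonnegative increasing function of the conditioned bits. By Harris's inequality [25], such functions of independent bits are positively correlated. Hence
$$\Pr[\text{no }F_w\text{ occurs}]\ge\prod_{w\in\mathcal A}(1-\Pr[F_w]).\tag{1}$$

Now let $\mathcal A$ consist of the minimal words of $\mathcal W$. For $w\in\mathcal A$, let $e_w$ be the number of proper extensions of $w$ in $\mathcal W$. Let $F_w$ be the union of $E_w$ and the events of these extensions. The extensions form an antichain, so applying (1) to them gives
$$1-\Pr[F_w]\ge(1-1/L)^{e_w}-1/L\ge(1-1/L)^{e_w+1}-e_w/L^2 .$$
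Apply (1) again, now to $\mathcal A$. For numbers in $[0,1]$ we have $\prod x_w-\prod p_w\le\sum(x_w-p_w)_+$. So the probability that no event of $\mathcal W$ occurs is at least $(1-1/L)^{|\mathcal W|}-|\mathcal W|/L^2$. ∎

### C. The Network

Fix $\delta\in(0,1/e)$. Choose constants $L$, then $\lambda$, then $r$, so that
$$g(L)+L/\lambda+L^3\lambda^3\zeta^r\le1-1/e+\delta/4.\tag{2}$$
This is possible because $g(L)\to1-1/e$.

**The random experiment.** For $i=1,\dots,L$, define recursively
$$D_i=s\prod_{i'<i}|\Omega_{i'}|,\qquad\Psi_i=\Psi(D_i).$$
Here an outcome in $\Omega_i$ consists of one *test* $(i,j)$ for each $j$ with $i<j\le L$. A test is a sequence of $r$ pairs, each formed by a constraint of $\Psi_i$ and a variable in it. The set $\Omega_L$ is a single point. Let $\Omega=\prod_i\Omega_i$, with the uniform distribution.

Since $|\Omega_i|\le(D_is)^{O(rL)}$, there is an integer $C=C(\delta)$ with $|\Omega|\le s^C$ for large $s$. We take $t=s^{C+1}$ input formulas. For each level $i$, divide them into $\lceil t/D_i\rceil$ blocks $X_{i,u}$ of $D_i$ formulas, repeating formulas to fill the last block.

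**Questions and answers.** At $\omega\in\Omega$, the *question* of level $\ell$ reveals, for every $i<\ell$:

- the $r$ constraints of test $(i,\ell)$, and
- the $r$ variables of each test $(i,j)$ with $j\ne\ell$.

It reveals nothing about $\Omega_i$ for $i\ge\ell$. An *answer* consists of a satisfying local assignment for each revealed constraint, a bit for each revealed variable, and the index $u$ of a block of level $\ell$.

**Words.** Consider an answer to the question of level $\ell$ at $\omega$. For each $i<\ell$, it gives a value to every variable selected in the tests $(i,\cdot)$. List the values at data variables as $d_i$ and those at auxiliary variables as $a_i$, in the order of selection. Let $d_\ell$ list the bits of $Y(X_{\ell,u})$ at the data variables selected in the tests $(\ell,\cdot)$. With $a_0$ empty, the *word* of the answer at $\omega$ is
$$\big((a_0,d_1),(a_1,d_2),\dots,(a_{\ell-1},d_\ell)\big).$$
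It has length $\ell$ over a constant-size alphabet $\Sigma$. Let $U$ be the corresponding space from Section V-B, with points duplicated so that $|U|\ge4L/\delta$.

**Nodes, edges and costs.** The sinks are the $W=|\Omega||U|$ pairs in $\Omega\times U$. There is one candidate for each level, question and answer. For each $\omega$ at which its question is asked, the candidate has probability-one edges to $\{\omega\}\times E_w$, where $w$ is its word at $\omega$. Its cost is the number of such $\omega$. The budget is $\kappa=L|\Omega|\le\delta W/4$.

Level $\ell$ has at most $D_\ell/s$ questions, each with $O(\lceil t/D_\ell\rceil)$ answers. Therefore
$$n=O(t/s+|\Omega|)=O(s^C).\tag{3}$$
The network can be built in time polynomial in $s$.

### D. Analysis

**Lemma 5.** If the input list is good, then $\mathrm{OPT}\ge W$.

*Proof.* For each level $i$, choose a good block $X_{i,u_i}$. Choose also an assignment satisfying $\Psi_i$ with data part $Y(X_{i,u_i})$. Answer every question of level $\ell$ using these assignments and the index $u_\ell$. The resulting candidates cost $|\Omega|$ per level, so they are feasible. At each $\omega$ their $L$ words form a chain. By Lemma 4 they reach every sink. ∎

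For a feasible set $S$ of candidates, let $S_\omega$ consist of those whose question is asked at $\omega$. By the choice of costs,
$$\mathbb E_\omega|S_\omega|=c(S)/|\Omega|\le L.\tag{4}$$
Call $\omega$ *chained* if the words of $S_\omega$ at $\omega$ contain a chain of three.

**Lemma 6.** If the input list is not good, then $\Pr[\omega\text{ is chained}]\le L/\lambda+L^3\lambda^3\zeta^r$.

*Proof.* By (4), $|S_\omega|>\lambda$ has probability at most $L/\lambda$. Fix levels $i<j<j'$. Let $p$ be the probability that $|S_\omega|\le\lambda$ and $S_\omega$ contains a chain from these three levels. It suffices to show $p\le\lambda^3\zeta^r$.

For each question, independently select one of its answers in $S$ uniformly, or an arbitrary answer if there is none. The selected answers of the three levels form a chain with probability at least $p/\lambda^3$. Fix the selection, and all of $\omega$ except test $(i,j')$, so that this still holds.

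The question of level $i$ is now fixed, and so is its block $X=X_{i,u}$. This block is not good. Of the remaining randomness, level $j'$ sees only the $r$ constraints, and level $j$ sees only the $r$ variables.

Suppose the three words form a chain. Since $j\ge i+1$, the words of levels $j$ and $j'$ share both $d_i$ and $a_i$. These levels therefore agree on every selected variable of test $(i,j')$. They also share $d_i$ with level $i$, so their values on data variables match $Y(X)$. Thus they win the $r$-fold game for $X$. Lemma 3 gives $p/\lambda^3\le\zeta^r$. ∎

**Theorem 1 (Main theorem).** Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. For every $\delta>0$ there is $\gamma>0$ such that no solver-aided algorithm of size $O(n^{1+\gamma})$ has ratio $1-1/e+\delta$ for CTVM. This holds even on two-level networks with unit benefits and edge probabilities one.

*Proof.* We may assume $\delta<1/e$. Suppose the input list is not good, and let $S$ be a feasible set of candidates. If $\omega$ is not chained, Lemma 4 shows that $S$ reaches at most a $g(|S_\omega|)$ fraction of $\{\omega\}\times U$. By Jensen's inequality, (4), Lemma 6 and (2), it reaches at most $(1-1/e+\delta/4)W$ sinks in total. The seeds themselves add at most $\kappa\le\delta W/4$. Hence
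$$\mathrm{OPT}\le(1-1/e+\delta/2)W .$$
If the list is good, then $\mathrm{OPT}\ge W$ by Lemma 5. An algorithm with ratio $1-1/e+\delta$ therefore decides goodness.

Take $\gamma=1/(2C)$. By (3), the algorithm sends $O(s^{C+1/2})=o(t)$ bits. This contradicts Lemma 1. ∎

## VI. Optimality of TipTop's Size

For ratios close to one we can determine the exponent exactly. The construction packs formulas in three ways. There are about $n$ candidates that each store formulas, each candidate superimposes about $1/\epsilon^2$ blocks, and each block holds about $k$ formulas.

### A. The Network

Let $N,D\le n$ be integers and $R\le n$ a power of two. Divide $t=NRD$ formulas into blocks $X_{u,j}$ of size $D$, for $u\le N$ and $j\le R$. Take $\Psi=\Psi(D)$, write bits as $\pm1$, and put $Y_{u,j}=Y(X_{u,j})$. Our parameters will satisfy $KR\le n$.

Let $H$ be an $R\times R$ Hadamard matrix whose rows are multiplied by independent random signs. Let $\Lambda=1$ if $R=1$, and $\Lambda=\lceil\sqrt{8R\ln n}\rceil$ otherwise. Define
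$$T_u(i,h)=\frac1\Lambda\sum_{j\le R}H_{jh}Y_{u,j}(i)\qquad(i\le K,\ h\le R).$$
By Hoeffding's inequality, all these numbers lie in $[-1,1]$ except with probability $2n^{-2}$. In the exceptional case the reduction answers "no". The rows of $H$ are orthogonal, so
$$\sum_hH_{jh}T_u(i,h)=\frac R\Lambda\,Y_{u,j}(i).\tag{5}$$

A solution makes several *choices*: an index $u$, an index $j$, and a value for each data variable $y_i$ and each auxiliary variable occurring in $\Psi$. Each possible value of a choice is a candidate. There are $V=O(Q)$ choices. We create two kinds of *test sinks*.

- For each $i\le K$, $h\le R$ and $a,\sigma\in\{\pm1\}$, create $G=\lceil Q/K\rceil$ sinks. Each has probability-one edges from the candidate $y_i=-a$ and from every $j$ with $H_{jh}=-\sigma$. It also has an edge of probability $(1+a\sigma T_u(i,h))/2$ from every $u$.
- For each constraint and each local assignment violating it, create $R$ sinks. Each has probability-one edges from the $q$ candidates that contradict this assignment.

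There are $W=O(QR)$ test sinks. For a choice $v$, let $w_v$ be the maximum of $R$ and the number of test sinks adjacent to its candidates. Each candidate of $v$ costs $w_v$ and has probability-one edges to $2w_v$ further sinks, the *guards* of $v$.

The budget is $\kappa=\sum_vw_v=O(QR)$. Every cost is at least $R$, so $k=O(Q)$. The network has $N+O(QR)$ nodes.

### B. Analysis

**Lemma 7.** There are an absolute constant $c_0>0$ and an efficiently computable number $B^*>0$ with the following property. If the input list is good, then $\mathrm{OPT}=B^*$. Otherwise $\mathrm{OPT}\le(1-c_0/\Lambda)B^*$.

*Proof.* First, some optimal set has exactly one candidate per choice. Deleting a surplus candidate of $v$ loses at most $w_v+1\le2w_v$. Adding a candidate for an unrepresented choice $v$ gains at least $2w_v$ from its guards. By feasibility, the surplus candidates cost no more in total than the unrepresented choices. Making all these changes therefore loses nothing.

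Consider such a set, with choices $u$, $j$ and data part $y$. Suppose its assignment violates $\nu$ constraints. Among the sinks indexed by $(i,h)$, only those with $a=y_i$ and $\sigma=H_{jh}$ can be missed. By (5), the expected number of missed test sinks is
$$G\sum_{i,h}\frac{1-y_iH_{jh}T_u(i,h)}2+R\nu=P_0+\frac{GR}{\Lambda}\,\mathrm{dist}(y,Y_{u,j})+R\nu,$$
where $P_0=GKR(1-1/\Lambda)/2$.

Put $B^*=V+2\kappa+W-P_0=O(QR)$. If some block is good, Lemma 2 lets us make the last two terms zero, which gives benefit $B^*$. Otherwise $\mathrm{dist}(y,Y_{u,j})>\rho K$ or $\nu\ge\rho Q$. In both cases the benefit is at most $B^*-\rho QR/\Lambda$. ∎

**Theorem 2.** Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. There is an absolute constant $\epsilon_0>0$ such that the following holds for all $\alpha>0$, $\beta\ge0$ and $\eta>0$ with $\alpha+2\beta\le1$. No solver-aided algorithm of size $O(n^{1+\alpha+2\beta-\eta})$ has ratio $1-\epsilon_0n^{-\beta}$ on CTVM instances with unit benefits and $k\le n^\alpha$.

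*Proof.* Let $\epsilon_0=c_0/2$. Choose $\tau>0$ smaller than $\eta/4$ and $\alpha$, and smaller than $\beta$ if $\beta>0$. Put $n=s^A$ for a large integer $A$, and take
$$N=\lfloor n/2\rfloor,\qquad D=\lceil n^{\alpha-\tau}\rceil .$$
If $\beta=0$, let $R=1$. Otherwise let $R$ be the largest power of two not exceeding $n^{2\beta-\tau}$.

For $A$ large enough, Lemma 2 gives $Q\le n^{\alpha-\tau/2}$ for all large $s$. Thus $k\le n^\alpha$ and $QR=o(n)$. Add isolated sinks to reach exactly $n$ nodes.

We have $\Lambda\le n^\beta$ for large $s$, so the gap in Lemma 7 exceeds $\epsilon_0n^{-\beta}$. The algorithm therefore decides goodness, with error at most $3^{-5}+2n^{-2}$. Since $t=\Omega(n^{1+\alpha+2\beta-2\tau})$, it sends $o(t)$ bits. This contradicts Lemma 1. ∎

An RR set can be written with $n$ bits. So in this range, any method that gives sampled constraints to the solver needs $k/\epsilon^2$ of them, up to $n^{o(1)}$ factors, however cleverly it chooses them.

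## VII. Slightly Superlinear Programs Suffice

The exponent in Theorem 1 must depend on $\delta$. To show this, we use the solver on one narrow range of prices and complete its solution greedily.

**Theorem 3.** For every fixed $\gamma\in(0,1]$, CTVM has a solver-aided algorithm of size $O(nk^\gamma\log^2n)$ and ratio $1-1/e+\gamma^2/500$.

*Proof.* Pass to an explicit coverage instance as in Section III, with coverage function $f$ and total weight $\Gamma$. The algorithm of [4] has ratio $1-1/e$ on it, so we know OPT within a constant factor. Normalize $\kappa=\mathrm{OPT}=1$ and fix an optimal set $O$. Put
$$J=\lceil1/\gamma\rceil,\qquad\mu=1/(6J^2),\qquad\theta=\mu/100 .$$
Call a node *heavy* if it costs more than $\theta$, and *light* otherwise. The algorithm returns the best set found in the steps below.

*Step 1: heavy nodes.* Try every feasible set of heavy nodes, and complete it by [4]. Such sets have at most $1/\theta$ members, so this takes polynomial time. If the heavy part of $O$ has value $v_0$, we obtain at least $v_0+(1-1/e)(1-v_0)$. When $v_0\ge\mu/6$, this is at least $1-1/e+\mu/17$. Assume from now on that $v_0<\mu/6$. The light part $O'$ of $O$ then has $f(O')\ge1-\mu/6$.

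*Step 2: price ranges.* Raise all costs below $\theta/k$ to $\theta/k$, and use the raised costs from here on. Then $c(O')\le1+\theta$. Divide the light nodes into $J$ classes, each with costs within a factor $k^{1/J}\le k^\gamma$ of one another. Let $O_j$ be the part of $O'$ in class $j$, and $x_j=c(O_j)$. By concavity,
$$\sum_j(1-e^{-x_j})\le J\big(1-e^{-(1+\theta)/J}\big)\le1+\theta-\frac1{3J}.$$
Also $\sum_jf(O_j)\ge1-\mu/6$. Hence some class satisfies
$$f(O_j)\ge1-e^{-x_j}+\mu.\tag{6}$$

*Step 3: the solver.* Do the following for each class and each multiple $x$ of $\theta$ up to $1+2\theta$. Suppose the class has $n'$ nodes, with costs in $[c_-,c_+]$.

Draw a set $A$ by taking $a=\lfloor\theta/c_+\rfloor\ge1$ nodes of the class independently and uniformly. Sample $M=\Theta(\Gamma\log n/(\theta^2c_-))$ elements by weight. Send the solver those not covered by $A$, each as the nonempty list of nodes in the class that cover it. Ask for a set of cost at most $x$ covering as many of them as possible, and let $S_0$ be its union with $A$.

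There are at most $(n+1)^{2/c_-}$ sets of cost at most $x$, and each has value at most 2. By Bernstein's inequality, with high probability all their marginal values over $A$ are estimated within $\theta$. For the class in (6) and $x\in[x_j,x_j+\theta)$, this gives $f(S_0)\ge f(O_j)-2\theta$.

An element covered by $pn'$ nodes of the class contributes an expected list length of
$$pn'(1-p)^a\le\frac{n'}a\big(1-(1-p)^a\big).$$
The expected total length is therefore at most
$$\frac M\Gamma\cdot\frac na\cdot\mathbb E f(A)=O(nk^\gamma\log n),$$
because $f(A)\le1$ and $a\ge\theta/(2c_+)$. There are constantly many calls. We stop before their total length exceeds ten times its expected bound, which happens with probability at most $1/10$. Each list entry and each cost takes $O(\log n)$ bits.

*Step 4: completion.* Extend $S_0$ by repeatedly adding the light node with the best marginal value per unit cost. Stop when the added cost reaches $1+2\theta-x$ or no light node remains. The resulting set $S$ costs at most $1+4\theta$.

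By submodularity, adding a node of cost $z$ in this way multiplies the positive part of $f(O')-f(\cdot)$ by at most $e^{-z/(1+\theta)}$. For the correct class and $x$, we have $1+2\theta-x\ge(1+\theta)(1-x_j)$. Together with (6), this gives
$$f(O')-f(S)\le\big(e^{-x_j}-\mu+2\theta\big)_+\,e^{x_j-1}\le\frac{1-\mu+2\theta}e .$$

If $c(S)>1$, arrange the seeds around a circle as intervals with lengths equal to their costs. Delete those meeting a random arc of length $4\theta$. The remainder is feasible, and each seed is deleted with probability at most $5\theta$. Trying all distinct arcs therefore retains value at least $(1-5\theta)f(S)$. The final value is at least
$$1-\frac\mu6-\frac{1-\mu+2\theta}e-5\theta\ge1-\frac1e+\frac\mu{17}.$$
Since $\mu\ge\gamma^2/24$, this exceeds the claimed ratio by a constant, which absorbs the initial sampling error. ∎

## VIII. Conclusion

With equal prices, a near-linear integer program gives almost exact solutions. With arbitrary prices, and unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, it gives no constant improvement over polynomial-time algorithms. Every exponent above one gives some improvement, and almost exact solutions need the full size used by TipTop.

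These are worst-case bounds on total solver input. They need networks with superlinearly many edges, since a sparse network can be sent whole, and they do not contradict the small programs observed in [1]. The exact trade-off between the ratio and the exponent remains open. So does the power of polynomially many solver calls that are each small.
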